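# Gleaning Tree Search: Minimax Simple Regret of Black-box Optimization under Delay, Noise, and Multiple Fidelities

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box optimizer with a deadline must choose queries while earlier answers are outstanding, and those answers may be noisy and biased. For horizon $T$, mean delay $\bar\tau$ and near-optimality dimension $d$, Wang, Basu and Trummer (2021) proved the simple regret bound $O(((\ln T+\bar\tau)/T)^{1/(d+2)})$ and asked for a lower bound. We determine the minimax simple regret for **every** delay distribution, up to a power of $\ln T$. It is given by an explicit formula that also involves the ambient dimension $D$. One algorithm, Gleaning Tree Search (GLTS), attains it without knowing the delay distribution or $d$, and a variant does not need the noise variance either. The characterization extends to arbitrary near-optimality profiles, noise levels and fidelity costs. For $0<d<D$ we also find the sharp threshold $\tau^*=\ln\big(\frac{D+2}{D-d}\big)T/\ln\ln T$. For mean delays below it, the minimax regret is $\Theta(T^{-1/(d+2)})$. For constant delays above it, the regret is larger by more than any power of $\ln T$.

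## 1 Introduction

Tuning a learning algorithm, a database or a simulator means maximizing a function $f:\mathcal X\to\mathbb R$ that can only be evaluated. After $T$ rounds the optimizer recommends a point $\hat x$. Its error is the expected simple regret
$$\epsilon_T=\mathbb E[\max f-f(\hat x)].$$
We ask how small this error can be when evaluations are late, noisy and of varying fidelity.

**Approaches to Black-box Optimization.** Zooming (Kleinberg et al., 2008) and HOO (Bubeck et al., 2011) refine the domain where $f$ looks large. With immediate feedback they achieve $\epsilon_T=O((\ln T/T)^{1/(d+2)})$. Later tree searches adapt to unknown smoothness (Grill et al., 2015), to the noise range (Bartlett et al., 2019), and to multiple fidelities (Sen et al., 2019; Fiegel et al., 2020).

**Imperfect Oracle: Delay, Noise, and Multi-fidelity (DNF).** Wang et al. (2021) combined the three imperfections in Procrastinated Tree Search (PCTS). Z. Liu et al. (2026) improved the dependence on stochastic delays with the phased pruning algorithm DLPP, and Y. Liu et al. (2026) analyzed DLPP under arbitrary delays. All three bound cumulative regret, which gives simple regret after division by $T$. A constant delay $\tau\le T$ forces cumulative regret $\Omega(\tau)$, so this route cannot go below $\tau/T$. The optimal simple regret turns out to be far smaller.

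Batched Lipschitz bandits are also close to our problem. Feng et al. (2022) and Feng (2026) show that $\Theta(\ln\ln T)$ batches are necessary and sufficient for near-optimal cumulative regret. Waiting between their batches handles moderate constant delays. Their lower bound concerns cumulative regret and does not involve $D$.

*Table 1: Simple regret under delay. $Q$ is the quantile function of the delay, and $\Psi_2$ is defined in (1).*

| Source | Expected simple regret | Delay |
|---|---|---|
| HOO | $(\ln T/T)^{1/(d+2)}$ | none |
| PCTS | $((\ln T+\bar\tau)/T)^{1/(d+2)}$ | finite mean |
| Z. Liu et al. | $p^{-1}(\ln T/T)^{1/(d+2)}+Q(p)/T$ | any law |
| Y. Liu et al. | $(\ln T/T)^{1/(d+2)}+\tilde O(\sqrt{\bar\tau/T})$ | total delay $\bar\tau T$ |
| Theorem 2 | $\Psi_2(T)(\ln T)^{1/(d+2)}$, optimal up to logarithms | any law |
| Theorem 3 | $T^{-1/(d+2)}$, optimal up to constants | $\bar\tau\le(1-\eta)\tau^*$ |

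**Our Contributions.**

1. *Algorithmic:* GLTS is an elimination method that reuses late answers at finer depths (Section 3.1). It requires only finite noise variance, and it adapts to an unknown variance without a final validation stage (Section 3.3).
2. *Theoretical, for delays:* We give the minimax rate for every delay law, and the threshold at which delay starts to matter (Section 3.2). The lower bound answers the question of Wang et al.
3. *Theoretical, for DNF feedback:* The optimal time to reach a given accuracy is a shortest-path length, up to logarithmic factors in the speed of the evaluator (Section 3.4).

Several tools are borrowed:

- Elimination on a refining partition follows Feng et al. (2022), and elimination under delay follows Lancewicki et al. (2021) and Z. Liu et al. (2026).
- Median-of-means estimates were used in bandits by Bubeck et al. (2013) and Lu et al. (2019).
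- Intersecting confidence sets is the method of Lepski (1991); see also Locatelli et al. (2017).
- Theorem 3 uses median elimination (Even-Dar et al., 2006), accelerated in the manner of Agarwal et al. (2017).
- The lower bound combines the usual hidden-peak construction with a level-by-level argument in the spirit of round elimination (Miltersen et al., 1998).

## 2 Background and Problem Formulation

**Structure: Hierarchical Partition.** We are given an infinite binary tree of non-empty cells. The root is $\mathcal X$, and the two children of a cell partition it. Fix known $\nu>0$ and $\rho\in(0,1)$, and put
$$r_h=\nu\rho^h,\qquad D=\frac{\ln2}{\ln(1/\rho)},\qquad \Gamma=2\cdot10^D.$$
For Lipschitz functions on a cube halved along each coordinate in turn, $D$ is the dimension of the cube.

**Structure of the Objective Function.** Let $x^*$ be a maximizer, $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. A cell $v$ is *$r$-optimal* if $\sup_v f\ge f^*-r$.

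**Assumption 1 (Weak Lipschitzness).** If $x$ and $y$ share a cell of depth $h$, then $\Delta(y)\le\Delta(x)+\max\{\Delta(x),r_h\}$.

In particular, $\Delta\le r_h$ on the depth-$h$ cell containing $x^*$, and $\Delta\le\nu$ everywhere.

**Assumption 2 (Near-optimality profile).** At most $N_h$ cells of depth $h$ are $r_h$-optimal, where $N_0=1$ and $N_h\le N_{h+1}\le2N_h$.

The profile is *polynomial* if $N_h=\min\{2^h,C\rho^{-dh}\}$ with $C\ge1$ and $0\le d\le D$. The hypotheses of HOO and PCTS imply both assumptions with a polynomial profile. Our $d$ plays the role of their exponent $d'$, capped at $D$.

**The Oracle.** There are countably many fidelities $z$. Each has a known integer cost $\lambda_z\ge1$, a known bias bound $\zeta_z\ge0$, and an unknown function $f_z$ with $|f_z-f|\le\zeta_z$. Let $J$ be the number of fidelities with $\lambda_z\le T$, and assume $1\le J<\infty$.

In each round the learner does one unit of work on a query $(x,z)$, either new or unfinished. The pair $(x,z)$ is fixed when the query starts, and the query finishes after $\lambda_z$ units. If it finishes in round $s$, its answer $f_z(x)+\xi$ arrives at the end of round $s+\tau$, labelled with the query.

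The noise $\xi$ is drawn independently from a law that may depend on $(x,z)$, with mean zero and variance at most $\sigma^2$. The delays are i.i.d. in $\{0,1,\dots\}\cup\{\infty\}$ and independent of everything else. They have distribution function $F$ and mean $\bar\tau\le\infty$.

The *single-fidelity* case is one fidelity with cost $1$ and bias $0$. It is the model of Theorems 2–4 of Wang et al. With several fidelities, we measure cost and delay on one clock, as their experiments do.

**Simple Regret: Performance Metric.** The minimax regret $\epsilon_T^*$ is the infimum over learners of the worst-case $\epsilon_T$ over all admissible $f$, $(f_z)$ and noise laws. The learner in this infimum may know every parameter, including $F$.

Throughout, $T\ge3$. Constants in $O,\Omega,\Theta$ may depend on $\nu,\rho,C,d,\sigma$ and on parameters declared fixed. They never depend on $T$ or $F$. We improve the following result.

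**Theorem 1 (Wang et al., 2021, Theorem 2).** *In the single-fidelity case with bounded feedback, PCTS has $\epsilon_T=O\big(((\ln T+\bar\tau)/T)^{1/(d+2)}\big)$.*

## 3 GLTS: Gleaning Tree Search

We describe the algorithm and then add delay, unknown noise and multiple fidelities in turn. All proofs are in the appendix.

### 3.1 Algorithmic Framework

GLTS takes a noise bound $\hat\sigma$ and a confidence $\delta\in(0,1)$. Each of the $J$ fidelities receives a *lane*, which is a residue class of rounds modulo a period $P$. The lanes are disjoint, and by default $P=J$. For $h\ge1$, set
$$L_h=\ln(2\cdot4^h/\delta),\qquad b_h=1+\lfloor4\hat\sigma^2/r_h^2\rfloor,\qquad q_h=B_hb_h,$$
where $B_h$ is the least odd integer that is at least $8L_h$. An answer is *usable* for a depth-$h$ cell if its point lies in that cell and $\zeta_z\le r_h$.

**Algorithm 1 (GLTS).**

1. Start at depth $k=0$ with active set $A=\{\mathcal X\}$.
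2. In a round of lane $z$, continue that lane's unfinished query. If there is none, draw a cell uniformly from $A$ and descend to depth $T$ by fair coin flips. Start a query of fidelity $z$ at a fixed point of the cell reached.
3. After each round, store all arriving answers, breaking ties by starting time. While $k<T$ and every child of every cell in $A$ holds $q_{k+1}$ usable answers:
   - Increase $k$ by one.
   - Split each child's first $q_k$ usable answers into $B_k$ consecutive blocks of length $b_k$. Its estimate is the median of the block means.
   - Let $A$ consist of the children whose estimate is within $5r_k$ of the largest.
4. After round $T$, return any point of the *active region* $\bigcup A$.

An answer is not tied to the phase that requested it. Queries issued while the search waits at depth $k$ can later carry it down many levels at once.

### 3.2 Adapting to Delayed Feedback

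Sections 3.2 and 3.3 concern a single fidelity and a polynomial profile. Define
$$G(w)=\mathbb E(w-\tau)_+=\sum_{u=0}^{w-1}F(u).$$
This is the expected number of queries both issued and answered in a window of $w$ rounds. For $a\ge0$ with $d+a>0$, let
$$\theta_a=\frac{D-d}{D+a},\qquad \Psi_a(T)=\min_{\substack{M\ge0\\ w_1+\dots+w_M\le T}}\ \prod_{j=1}^MG(w_j)^{-\theta_a^{\,j-1}/(D+a)}.\tag{1}$$
The $w_j$ are integers with $G(w_j)>0$, the empty product is $1$, and $0^0=1$.

The formula has a simple origin. At accuracy $r$, the surviving region has relative volume about $r^{D-d}$. Refining it to accuracy $r'$ under noise takes about $r^{D-d}r'^{-(D+2)}$ answers. Iterating over windows, with $w_1$ the last, gives $\Psi_2$.

**Theorem 2 (Minimax regret under any delay law).** *Let $\sigma>0$. For every $F$, GLTS with $\hat\sigma=\sigma$ and $\delta=1/T$ satisfies*
$$\epsilon_T=O\big(\Psi_2(T)(\ln T)^{1/(d+2)}\big).$$
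*For every $F$, we also have*
$$\epsilon_T^*=\Omega\big(\Psi_2(T)(\ln T)^{-2/(d+2)}\big).$$

**Corollary 1 (Mean or quantile of the delay).** *Fix $\eta\in(0,1)$. Suppose that $(p,\tau_0)=(1,\bar\tau)$, or that $F(\tau_0)\ge p>0$. For every integer $M\ge1$ with $M\tau_0\le(1-\eta)T$, the same algorithm satisfies*
$$\epsilon_T=O\big((\ln T)^{1/(d+2)}(pT)^{-(1-\theta_2^M)/(d+2)}\big).$$

**Theorem 3 (Sharp threshold).** *Let $\sigma>0$ and $0<d<D$, fix $\eta\in(0,1)$, and put $\tau^*=T\ln(1/\theta_2)/\ln\ln T$. For all large $T$:*

*(a) If $\bar\tau\le(1-\eta)\tau^*$, then $\epsilon_T^*=\Theta(T^{-1/(d+2)})$.*

*(b) If the delay is a constant $\tau\ge(1+\eta)\tau^*$, then*
$$\epsilon_T^*\ge T^{-1/(d+2)}\exp\big((\ln T)^{\eta/(1+\eta)}/(d+3)\big).$$

The upper bound in (a) uses a separate algorithm, which knows $C$, $d$, $\sigma$ and $\bar\tau$.

**Consequences of Theorems 2 and 3.**

1. *Comparison with Theorem 1.* For $\bar\tau\le T/\ln T$, Corollary 1 gives the delay-free bound of HOO. For $T/\ln T<\bar\tau\le T/2$, it gives a polynomially small error, while the bound of Theorem 1 is at least $(\ln T)^{-1/(d+2)}$. For larger $\bar\tau$, Theorem 1 is trivial.
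2. *Polynomial delays are free.* For $\bar\tau=T^{1-\alpha}$, Wang et al. expected $T^{-\alpha/(d+2)}$ to be unimprovable. The DLPP bound is $\tilde O(T^{-1/(d+2)}+T^{-\alpha})$. The minimax rate is $\tilde\Theta(T^{-1/(d+2)})$ for every $\alpha\in(0,1]$.
3. *Linear delays give a staircase.* For a constant delay with $\tau/T$ converging to a point of $(\frac1{M+1},\frac1M)$, we have $\epsilon_T^*=\tilde\Theta(T^{-(1-\theta_2^M)/(d+2)})$. For $D=2$ and $d=1$, the exponents are $\frac14,\frac5{16},\frac{21}{64},\dots$, with limit $\frac13$. All the earlier bounds in Table 1 are of constant order here.
4. *The mean does not determine the rate.* Geometric delays with any mean $\bar\tau\le T$ give $\epsilon^*_T=\tilde\Theta(T^{-1/(d+2)})$, unlike constant delays of the same size.

### 3.3 Adapting to Delayed and Noisy Feedback

To handle an unknown $\sigma$, one could try several guesses and then evaluate their recommendations. That costs one more delay, which can change the exponent by Consequence 3. We intersect active regions instead.

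For $i\in\mathbb Z$, let $P_i$ be the least power of two that is at least $4(1+i^2)$. Then $\sum_i1/P_i<1$, so Kraft's inequality gives a prefix code with lengths $\log_2P_i$. Give round $t$ to copy $i$ when the lowest binary digits of $t$ spell its codeword. Copy $i$ runs GLTS on its own answers, with $\hat\sigma=\nu2^i$, confidence $\delta/P_i$ and period $JP_i$.

Let $\mathcal A_i$ be the final active region of copy $i$. All but finitely many of these equal $\mathcal X$. *Adaptive GLTS* returns a point of the smallest non-empty set among the nested sets $\bigcap_{i'\ge i}\mathcal A_{i'}$.

**Theorem 4 (Unknown noise).** *Fix $\beta\ge1$ and run adaptive GLTS with $\delta=T^{-\beta}$. If $\sigma>0$, it satisfies the upper bound of Theorem 2. If $\sigma=0$ and $d\ge1/\beta$, then*
$$\epsilon_T=O\big(\Psi_0(T)(\ln T)^{3/d}\big),\qquad\epsilon_T^*=\Omega\big(\Psi_0(T)(\ln T)^{-2/d}\big).$$

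**Effect of Unknown Noise.** The unknown-variance result of Wang et al. needs a bound on the range of the feedback, and its exponent stays at $1/(d+2)$ when $\sigma=0$. Theorem 4 needs no such bound. It gives exponent $1/d$ for noiseless feedback without delay.

### 3.4 Adapting to Delayed, Noisy, and Multi-fidelity (DNF) Feedback

We now allow any profile, any $\sigma\ge0$ and any costs. With $\min\emptyset=\infty$, define
$$\lambda(h)=\min\{\lambda_z:\zeta_z\le r_h\},\qquad m_h=1+\sigma^2/r_h^2,$$
$$n(k,h)=N_k2^{h-k}m_h\lambda(h),\qquad W(n)=\min\{w\ge1:G(w)\ge n\}.$$
Here $n(k,h)$ is the work needed to move from depth $k$ to depth $h$, and $W$ converts work into waiting time. For $\kappa>0$, define the shortest-path length
$$\mathsf T_\kappa(H)=\min_{0=h_0<\dots<h_M=H}\ \sum_{i=1}^MW\big(\kappa\,n(h_{i-1},h_i)\big),\qquad \mathsf T_\kappa(0)=0.\tag{2}$$

**Theorem 5 (Time to accuracy under DNF feedback).** *Let $H\ge1$.*

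*(a) Let $\kappa=60\Gamma J\ln(2\cdot4^H/\delta)$. If $T\ge\mathsf T_\kappa(H)$, then GLTS with $\hat\sigma=\sigma$ has $\epsilon_T\le20r_H+\nu\delta$.*

*(b) Adaptive GLTS has the same guarantee with $\kappa=300\Gamma JP_i\ln(2\cdot4^HP_i/\delta)$, where $i=\lceil\log_2\max\{\sigma/\nu,\rho^H\}\rceil$.*

*(c) Let $\kappa=1/(200H^2)$. If $T<\mathsf T_\kappa(H)$, then $\epsilon_T^*\ge r_{H+4}/2$. This holds with Gaussian noise and with functions that vary by at most $r_h$ on every depth-$h$ cell.*

**Corollary 2 (Polynomial costs).** *Let the profile be polynomial, and let $\lambda(h)=\Theta(\rho^{-\gamma h})$ for a fixed $\gamma\ge0$. Put $a=\gamma+2$ if $\sigma>0$, and $a=\gamma$ if $\sigma=0$. Assume $d+a>0$. Then*
$$\Omega\big(\Psi_a(T)(\ln T)^{-2/(d+a)}\big)\le\epsilon_T^*\le O\big(\Psi_a(T)(J\ln T)^{1/(d+a)}\big).$$
*GLTS attains the upper bound with $\delta=T^{-\beta}$, for any fixed $\beta\ge1/(d+a)$. So does adaptive GLTS, with $\ln^3T$ in place of $\ln T$ when $\sigma=0$.*

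Theorems 2 and 4 are the single-fidelity cases of Corollary 2.

## 4 Discussion and Future Work

Delay affects simple regret through $G$, and it matters mainly by limiting how often the search can narrow. This is why the ambient dimension appears in the rate.

Our results are theoretical and leave several questions open. A power of $\ln T$ separates the bounds for general delay laws. We assume that $(\nu,\rho)$ and the bias bounds are known, and the multi-fidelity algorithm pauses and resumes evaluations. The hard functions are Lipschitz for the tree metric, and we have not proved the lower bound for Euclidean Lipschitz functions.

## Appendix A: Proof Details

### A.1 Two Elementary Lemmas

**Lemma 1.** *Let $(\xi_i)$ be martingale differences with conditional variances at most $\sigma^2$. Take $B$ consecutive blocks of length $b>4\sigma^2/r^2$, with $B$ odd. With probability at least $1-e^{-B/8}$, more than half of the block means lie in $[-r,r]$.*

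*Proof.* By Chebyshev's inequality, each block fails with conditional probability at most $1/4$. Apply the Azuma–Hoeffding inequality to the failure indicators. ∎

On this event, adding the noises to values from an interval gives a median of means within $r$ of that interval.

**Lemma 2.** *At most $\Gamma N_h$ cells of depth $h$ are $10r_h$-optimal, and $\Delta\le20r_h$ on each of them.*

*Proof.* Let $g=\lceil\ln10/\ln(1/\rho)\rceil$, so that $2^g\le\Gamma$. If $h<g$, there are at most $\Gamma$ cells of depth $h$ in all. Otherwise each such cell has an $r_{h-g}$-optimal ancestor at depth $h-g$, which leaves at most $2^gN_{h-g}\le\Gamma N_h$ cells. The second claim follows from Assumption 1. ∎

### A.2 Generic Analysis of GLTS: Theorem 5(a) and (b)

A hat marks a quantity computed with $\hat\sigma$ in place of $\sigma$.

**Lemma 3.** *Run GLTS with $\hat\sigma\ge\sigma$ and period $P$. There is an event $\mathcal E$ of probability at least $1-\delta/2$ with two properties.*

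*(i) On $\mathcal E$, the active region always contains $x^*$, and every active cell at depth $k$ is $10r_k$-optimal.*

*(ii) If $\hat{\mathsf T}_\kappa(H)\le T$ for $\kappa=60\Gamma PL_H$, then $\mathbb P(\mathcal E,\ \text{final depth}<H)\le\delta/2$.*

*Proof.* **Step 1: Accuracy.** We may draw each noise when its answer arrives. The noises of a cell's usable answers, in arrival order and padded with zeros, are then martingale differences. Let $\mathcal E$ be the event that Lemma 1 holds for every cell of every depth $h\ge1$, with parameters $(B_h,b_h,r_h)$. Its complement has probability at most $\sum_{h\ge1}2^he^{-L_h}=\delta/2$.

On $\mathcal E$, the estimate of a depth-$h$ cell $v$ lies in $[\inf_vf-2r_h,\ \sup_vf+2r_h]$. So the cell containing $x^*$ scores at least $f^*-3r_h$, while no cell scores above $f^*+2r_h$. The cell containing $x^*$ therefore survives. Every survivor scores at least $f^*-8r_h$ and is thus $10r_h$-optimal. This proves (i).

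**Step 2: Answers in one window.** Fix a path attaining $\hat{\mathsf T}_\kappa(H)$, and place its windows consecutively from round $1$. Since $W(n)\ge n$, we have $H\le T$ and $\lambda(H)\le T$.

Consider an edge $(k,h)$ with window $(t,t+w]$, where $w=W(\kappa\hat n(k,h))$. Choose a fidelity with cost $\lambda=\lambda(h)$ and bias at most $r_h$. Its lane starts a query every $P\lambda$ rounds. The $j$-th query it starts in the window therefore finishes in a deterministic round $c_j\le t+(j+1)P\lambda$. As $F$ is nondecreasing and at most $1$,
$$\sum_jF(t+w-c_j)\ge\frac1{P\lambda}\sum_{s\ge2P\lambda}F(w-s)\ge\frac{G(w)}{P\lambda}-2.\tag{3}$$

Fix a depth-$h$ cell $u$. Let $\chi_j$ indicate that query $j$ lies in $u$ and is answered by round $t+w$. Let $E_j$ be the event that, when query $j$ starts, the depth $k'$ lies in $[k,h]$, the active region contains $u$, and $|A|\le\Gamma N_{k'}$. On $E_j$, the query lands in $u$ with probability
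$$\frac1{|A|2^{h-k'}}\ge\pi:=\frac1{\Gamma N_k2^{h-k}}.$$

Condition on the points, delays and noises of all queries started earlier. This determines $E_j$ and $\chi_1,\dots,\chi_{j-1}$, while the new coin flips and delay remain independent. The conditional mean of $\mathbf 1_{E_j}e^{-\chi_j}$ is thus at most $\exp(-(1-e^{-1})\pi F(t+w-c_j))$.

By (3), $\pi\sum_jF(t+w-c_j)\ge60L_H\hat m_h-2\ge59L_H\hat m_h$. Also $q_h\le9L_h\cdot4\hat m_h$. Iterated conditioning and Markov's inequality give
$$\mathbb P\Big(\bigcap_jE_j,\ \sum_j\chi_j<q_h\Big)\le\exp\big(q_h-37L_H\hat m_h\big)\le e^{-L_h}.$$
Summed over the edges and their cells $u$, these probabilities total at most $\delta/2$.

**Step 3: Progress.** Suppose that $\mathcal E$ holds and none of these bad events occurs. We show that a depth of at least $k$ at time $t$ leads to a depth of at least $h$ at time $t+w$.

Suppose instead that the depth at time $t+w$ is $k''<h$. Each child of an active cell contains a depth-$h$ cell $u$, and $u$ was in the active region throughout the window. By (i) and Lemma 2, every $E_j$ holds for $u$. The child therefore holds at least $q_h\ge q_{k''+1}$ usable answers. The while loop would then have continued, which is a contradiction. Induction along the path proves (ii). ∎

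Theorem 5(a) follows from Lemmas 2 and 3 with $P=J$, using $\Delta\le\nu$ on the failure event.

For (b), take $i$ as in the statement. Then $\sigma\le\nu2^i\le2\max\{\sigma,r_H\}$, so copy $i$ has $\hat m_h\le5m_h$ for $h\le H$. Apply Lemma 3(i) to every copy $i'\ge i$, and Lemma 3(ii) to copy $i$. The total failure probability is at most $\delta$. Otherwise $x^*\in\bigcap_{i'\ge i}\mathcal A_{i'}$, so the output lies in $\mathcal A_i$, where $\Delta\le20r_H$. ∎

### A.3 The Lower Bound: Theorem 5(c)

**Step 1: Hard instances.** Put $\tilde N_h=2^{\lfloor\log_2N_h\rfloor}$, so that $\tilde N_{h+1}/\tilde N_h\in\{1,2\}$. Call depth $h<H$ a *choice depth* if this ratio is $1$. At every cell of a choice depth, let $\omega$ point to an independent, uniformly random child.

Define families of cells $R_h(\omega)$ for $h\le H$, starting from $R_0=\{\mathcal X\}$. To form $R_{h+1}$, keep the indicated child of each cell of $R_h$ if $h$ is a choice depth, and keep both children otherwise. Then $|R_h|=\tilde N_h$.

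Independently, draw a uniform cell $X$ of depth $H+5$, with ancestors $v_0,v_1,\dots$. For $0\le j\le H$, obtain $\omega^j$ from $\omega$ by redirecting the pointers at $v_0,\dots,v_{j-1}$ towards $X$.

For nested families $(R_h)$, define a function by $x\mapsto-r_{\ell(x)}$, where $\ell(x)=\sup\{h:x\in\bigcup R_h\}$ and $r_\infty=0$. We use it in two ways:

- $f^j$ is built from $(R_h(\omega^j))_{h\le H}$.
- $f^\dagger$ is built from $(R_h(\omega^H))_{h\le H}$, continued at each depth $h>H$ by the single cell containing a fixed point of $X$.

On a cell of $R_h$, the function $f^\dagger$ takes values in $[-r_h,0]$. On any other depth-$h$ cell it is constant and below $-r_h$. Its maximum is $0$. So it satisfies Assumptions 1 and 2.

For each of these functions $f$, let $f_z=\min\{f,-\zeta_z\}$, which has bias at most $\zeta_z$. Let the noise be $\mathcal N(0,\sigma^2)$. Write $\mathbb P^j$ and $\mathbb P^\dagger$ for the joint laws of $(X,\omega)$ and the interaction. We need two facts.

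*Locality.* The functions $f^h$ and $f^\dagger$ agree outside $v_h$, and both take values in $[-r_h,0]$ on $v_h$. So the mean answers to $(x,z)$ differ only if $x\in v_h$ and $\zeta_z<r_h$, and then by at most $r_h$. Call such a query an *$h$-hit*. It costs at least $\lambda(h)$.

*Symmetry.* Given $\omega^j$, the cell $X$ is uniform among the depth-$(H+5)$ descendants of $R_j(\omega^j)$. Indeed, all compatible pairs $(X,\omega^j)$ are equally likely. Under $\mathbb P^j$, the interaction depends on $(X,\omega)$ only through $\omega^j$. Hence any point $x$ chosen by the learner satisfies
$$\mathbb P^j(x\in v_h)\le\frac1{\tilde N_j2^{h-j}}\qquad(j\le h\le H+5).\tag{4}$$

**Step 2: A stopping time.** Put $t_h=\min\{\mathsf T_\kappa(h),T+1\}$, so that $t_0=0$ and $t_H=T+1$. The $t_h$ are nondecreasing because $n(k,h)$ is nondecreasing in $h$. By (2), $t_h-t_k\le W(\kappa n(k,h))$ for $k<h$. Therefore
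$$G(t_h-1-t_k)\le\kappa\,n(k,h).\tag{5}$$

Let $\mathcal F_t$ be generated by $(X,\omega)$, the learner's random seed, and the answers received by the end of round $t$. For $\sigma>0$, let $Z_t^h$ be the likelihood ratio $d\mathbb P^\dagger/d\mathbb P^h$ on $\mathcal F_t$. For $\sigma=0$, let $Z^h_t=1$ until the answer to an $h$-hit arrives, and $Z^h_t=\infty$ from then on. With $K=e^2$, in both cases
$$\mathbb P^\dagger(E,\ Z_t^h\le K)\le K\,\mathbb P^h(E)\qquad(E\in\mathcal F_t).\tag{6}$$

Define
$$S=\min\{t:\ t<t_h\text{ and }Z_t^h>K\text{ for some }1\le h\le H\},\qquad S_h=\min\{S,t_h-1\}.$$
Let $Y_h$ count the $h$-hits answered by the end of round $S_h$.

**Step 3: Few hits arrive in time.** If $\lambda(h)=\infty$, then $Y_h=0$, so assume it is finite. Let $x_s$ and $\tau_s$ be the point and delay of the query worked on in round $s$. That query was unfinished before round $s$, so $\tau_s$ has law $F$ given $\mathcal F_{s-1}$.

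Each hit counted by $Y_h$ consumed at least $\lambda(h)$ rounds. Each of those rounds $s$ satisfies $s\le S$, $x_s\in v_h$ and $s+\tau_s\le t_h-1$. Thus
$$\mathbb E^\dagger Y_h\le\frac1{\lambda(h)}\sum_{s<t_h}\mathbb P^\dagger(S\ge s,\ x_s\in v_h)\,F(t_h-1-s).$$

Let $t_{j-1}<s\le t_j$, where $1\le j\le h$. Then $S\ge s$ implies $Z^j_{s-1}\le K$. By (4) and (6), the probability in the sum is at most
$$\frac K{\tilde N_j2^{h-j}}\le\frac{4K}{N_{j-1}2^{h-j+1}}.$$
By (5), the factors $F(t_h-1-s)$ over these rounds sum to at most $\kappa n(j-1,h)$. Summing over $j$ gives
$$\mathbb E^\dagger Y_h\le4K\kappa\,h\,m_h.\tag{7}$$

**Step 4: Stopping is unlikely.** Write $Z=Z^h_{S_h}$. The event $Z>K$ requires a hit, so $\mathbb P^\dagger(Z>K)\le\mathbb E^\dagger Y_h$.

For $\sigma>0$, the Gaussian likelihood formula and optional stopping give
$$\mathbb E^\dagger\ln Z\le\frac{r_h^2}{2\sigma^2}\,\mathbb E^\dagger Y_h,\qquad\mathbb E^\dagger[1/Z]=1.$$
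The function $\ln u-1+1/u$ is nonnegative and exceeds $1$ for $u>K$. Markov's inequality therefore gives $\mathbb P^\dagger(Z>K)\le\mathbb E^\dagger\ln Z$.

For every $\sigma\ge0$ we have $\min\{1,r_h^2/(2\sigma^2)\}\le3/(2m_h)$. Combining the two bounds with (7) gives $\mathbb P^\dagger(Z>K)\le6K\kappa h$. If $S$ is finite, then $Z^h_{S_h}>K$ for some $h$. Hence
$$\mathbb P^\dagger(S<\infty)\le6K\kappa H^2<1/4.$$

**Step 5: The recommendation.** If $S=\infty$, then $Z_T^H\le K$. By (4) and (6),
$$\mathbb P^\dagger(\hat x\in X)\le\frac14+\frac K{32}<\frac12.$$
Outside $X$, the gap of $f^\dagger$ is at least $r_{H+4}$. So some realization of $(X,\omega)$ has $\epsilon_T\ge r_{H+4}/2$. ∎

### A.4 From Shortest Paths to Explicit Rates

Work under the hypotheses of Corollary 2. Write $\theta=\theta_a$, $\Psi=\Psi_a(T)$ and $y_h=\rho^{-(D+a)h}$. For some constant $c\ge1$,
$$c^{-1}y_hy_k^{-\theta}\le n(k,h)\le c\,y_hy_k^{-\theta}.$$
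Since $(D+a)(1-\theta)=d+a$ and $G(w)\le w$, we have $\Psi\ge T^{-1/(d+a)}$. Let $H_\kappa=\max\{H:\mathsf T_\kappa(H)\le T\}$.

**Lemma 4.** *(i) If $\kappa\le1$, then $\rho^{H_\kappa}\ge(\kappa/c)^{1/(d+a)}\Psi$.*

*(ii) If $\kappa\ge1$, then $\rho^{H_\kappa}\le(c\kappa\rho^{-(D+a)})^{1/(d+a)}\Psi$.*

*Proof.* (i) On a path of length at most $T$, an edge $(k,h)$ with window $w$ satisfies $y_h\le(c/\kappa)G(w)y_k^\theta$. Iterating from $y_0=1$ shows that its endpoint $H$ satisfies
$$y_H\le(c/\kappa)^{1/(1-\theta)}\Psi^{-(D+a)}.$$
This also shows that $H_\kappa$ is finite.

(ii) Take windows attaining (1), and use them in the order $w_M,\dots,w_1$. From depth $k$, with window $w$, move to the largest $h>k$ such that $c\kappa y_hy_k^{-\theta}\le G(w)$. If there is none, stay at $h=k$. A move takes time at most $w$. In both cases $h+1$ violates the inequality, so
$$y_h\ge\rho^{D+a}G(w)y_k^\theta/(c\kappa).$$
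Iterating gives $y_{H_\kappa}\ge(\rho^{D+a}/(c\kappa))^{1/(1-\theta)}\Psi^{-(D+a)}$. ∎

**Proof of Corollary 2 and Theorems 2 and 4.** Lemma 4(i) gives $H_1=O(\ln T)$. For all $H\le H_1$, the multiplier in Theorem 5(a) is at most a common value $\kappa=O(J\ln T)$. The same holds in Theorem 5(b) when $\sigma>0$, because $P_i=O(1)$. When $\sigma=0$, we have $P_i=O(H^2)$, and the common value is $O(J\ln^3T)$.

Apply Theorem 5 with $H=H_\kappa\le H_1$; the case $H=0$ is trivial. Lemma 4(ii) and $\delta\le\Psi$ give the upper bounds.

For the lower bound, put $\bar H=c'\ln T$ and $\kappa=1/(200\bar H^2)$. For a large enough constant $c'$, Lemma 4(i) gives $H:=H_\kappa+1\le\bar H$. Then $\mathsf T_{1/(200H^2)}(H)\ge\mathsf T_\kappa(H)>T$. Theorem 5(c) and Lemma 4(i) finish the proof. ∎

From now on, $a=2$ and $\theta=\theta_2$.

**Proof of Corollary 1.** In both cases, $G(w)\ge p(w-\tau_0)$. We may assume $pT\ge1$ and $\eta T\ge4$, since otherwise $\Delta\le\nu$ suffices. Let $M'=\min\{M,\lfloor\log_2(\eta T/2)\rfloor\}$, and take $w_j=\lfloor\tau_0+\eta T2^{-j}\rfloor$ for $j\le M'$.

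These windows sum to at most $T$, and $G(w_j)\ge p\eta T2^{-j-1}$. Since $\sum_j(j+1)\theta^{j-1}<\infty$,
$$\Psi_2(T)=O\big((pT)^{-(1-\theta^{M'})/(d+2)}\big).$$
If $M'<M$, then $\theta^{M'}\ln T=O(1)$, so replacing $M'$ by $M$ costs only a constant factor. ∎

**Proof of Consequences 3 and 4.** Under a constant delay $\tau$, every window in (1) is longer than $\tau$. If at most $M$ such windows fit, then
$$\Psi_2(T)\ge T^{-(1-\theta^M)/(d+2)}.\tag{8}$$
With Theorem 2 and Corollary 1, this proves Consequence 3.

For a geometric law, $F(2u+1)\le2F(u)$, so $G(2w)\le4G(w)$. The windows $w_j=\lfloor T2^{-j}\rfloor$, for $j\le\log_2T$, then satisfy $G(w_j)\ge4^{-j-1}G(T)$. If $\bar\tau\le T$, then $G(T)=\Theta(T)$. The computation in Corollary 1 gives $\Psi_2(T)=\Theta(T^{-1/(d+2)})$. ∎

### A.5 The Sharp Threshold: Theorem 3

**Part (b).** At most $M\le\ln\ln T/((1+\eta)\ln(1/\theta))$ windows fit, so $\theta^M\ge(\ln T)^{-1/(1+\eta)}$. Insert this in (8) and apply Theorem 2. The power of $\ln T$ is absorbed by changing $d+2$ to $d+3$ in the exponential.

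**Part (a), lower bound.** Use the construction of A.3, with the least $H\ge1$ such that $Tr_H^2/(\sigma^2N_H)\le1/8$. Then $r_H=\Theta(T^{-1/(d+2)})$. By locality and (4),
$$\mathrm{KL}(\mathbb P^H\|\mathbb P^\dagger)\le\frac{2T}{N_H}\cdot\frac{r_H^2}{2\sigma^2}\le\frac18.$$
Pinsker's inequality gives $\mathbb P^\dagger(\hat x\in X)\le\frac1{32}+\frac14$. Hence $\epsilon_T^*\ge r_{H+4}/2$.

**Part (a), upper bound.** Let $H$ be the largest integer with $U:=\rho^{-(d+2)H}\le c_0T$, where the small constant $c_0$ is chosen in Step 5. Then $H=\Theta(\ln T)$. Because $d>0$, any fixed power of $H$ times $\rho^{-2H}$ is $O(U)$.

**Step 1: Tests and batches.** Let $v$ be a cell or a single point, and let $0<r\le\nu$ and $L\ge1$. The procedure $\mathrm{Test}(v,r,L)$ computes a median of means from its first $q=Bb$ answers in $v$. Here $B$ is the least odd integer that is at least $8(L+1)$, and $b=1+\lfloor4\sigma^2/r^2\rfloor$. Its *size* is $q=O(L/r^2)$. It returns $-\infty$ if too few answers arrive. It *fails* if its result lies outside $[\inf_vf-r,\ \sup_vf+r]$.

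A *batch* of tests with total size $n$ lasts $\lceil\bar\tau\rceil+4n$ rounds. Each round independently serves one test, chosen with probability proportional to its size. Since $G(w)\ge w-\bar\tau$, a test's number of timely answers is a sum of independent indicators with mean at least $4q$. By a Chernoff bound, it is below $q$ with probability at most $e^{-q}$. With Lemma 1, each test fails with probability at most $e^{-L}$, conditionally on earlier batches.

**Step 2: Descent.** Choose $\theta'\in(\theta,1)$ with $\ln(1/\theta')\ge\frac{1-\eta}{1-\eta/2}\ln(1/\theta)$. Put $g_0=H$ and $g_i=\lfloor\theta'g_{i-1}\rfloor$, stopping at $g_I=0$. The $g_i$ strictly decrease, and $I\le\min\{H,\ 1+\ln H/\ln(1/\theta')\}$. Set
$$h_i=H-g_i,\qquad\Lambda_i=1+g_{i-1}\ln(2/\rho^2),\qquad A_0=\{\mathcal X\}.$$

In batch $i=1,\dots,I$, run $\mathrm{Test}(v,r_{h_i},\Lambda_i)$ on every depth-$h_i$ descendant $v$ of $A_{i-1}$. Let $A_i$ be the $\lceil2\Gamma N_{h_i}\rceil$ highest-scoring cells, or all of them if there are fewer.

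Suppose that $A_{i-1}$ covers $x^*$ and that the test of the cell containing $x^*$ succeeds. Any cell scoring at least as high either failed its test or is $3r_{h_i}$-optimal. By Lemma 2, $x^*$ is then lost only if at least $\Gamma N_{h_i}$ tests fail. There are at most $3\Gamma N_{h_i}2^{g_{i-1}}$ tests. By Markov's inequality, batch $i$ loses $x^*$ with probability at most
$$e^{-\Lambda_i}(1+3\cdot2^{g_{i-1}})\le4\rho^{2g_{i-1}}.$$

The size of batch $i$ is
$$O\big(g_{i-1}N_{h_{i-1}}2^{g_{i-1}-g_i}\rho^{-2h_i}\big)=O\big(Ug_{i-1}\rho^{(D+2)(g_i-\theta g_{i-1})}\big).$$
Since $g_i\ge\theta'g_{i-1}-1$ and $\theta'>\theta$, these sizes sum to $O(U)$.

**Step 3: Thinning.** For each $1\le i\le I$, let $\mathcal S_{i,0}$ contain one point from each cell of $A_i$. Put $j^*=\lceil2\sqrt{\ln H}\rceil$. For each $j=1,\dots,j^*$, use one batch shared by all $i$. In it, run $\mathrm{Test}(x,r_{h_i}/j^2,\Lambda_i+3j)$ on each $x\in\mathcal S_{i,j-1}$. Keep the $\lceil|A_i|e^{-j^2}\rceil$ highest-scoring points as $\mathcal S_{i,j}$.

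The best true value drops by at most $2r_{h_i}/j^2$, unless the best point's test fails or at least $|\mathcal S_{i,j}|$ tests fail. Since $|\mathcal S_{i,j-1}|\le e^{2j}|\mathcal S_{i,j}|$, this exception has probability at most $2e^{-j}\rho^{2g_{i-1}}$.

If $A_i$ covers $x^*$, then $\mathcal S_{i,0}$ contains a point of gap at most $r_{h_i}$. Let $\mathcal S=\bigcup_i\mathcal S_{i,j^*}$, and let $\mathcal B_i$ be the event that every point of $\mathcal S$ has gap above $5r_{h_i}$. Summing the failure probabilities of descent batches $1,\dots,i$ and of the thinning of $A_i$ gives
$$\mathbb P(\mathcal B_i)=O(\rho^{2g_{i-1}}).\tag{9}$$

The total size of the thinning batches is
$$O\Big(\sum_{i,j}\big(N_{h_i}e^{-(j-1)^2}+1\big)(g_{i-1}+j)\,j^4\rho^{-2h_i}\Big).$$
The terms containing $N_{h_i}$ contribute $O(U\sum_i(g_i+1)\rho^{(d+2)g_i})=O(U)$, because $g_{i-1}\le(g_i+1)/\theta'$. The remaining terms contribute a power of $H$ times $\rho^{-2H}$, which is also $O(U)$.

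**Step 4: Recommendation.** We have $|\mathcal S|\le H(3\Gamma N_HH^{-4}+1)$. In one last batch, test every point of $\mathcal S$ with accuracy $r_H$ and $L=1+\ln(|\mathcal S|\rho^{-H})=O(H)$. This batch has size $O(U)$. Return the highest-scoring point.

With probability at least $1-\rho^H$, no test in this batch fails, and then $\Delta(\hat x)\le\min_{\mathcal S}\Delta+2r_H$. Considering the first $i$ for which $\mathcal B_i$ occurs gives
$$\min_{\mathcal S}\Delta\le5r_H+5\sum_{i=1}^Ir_{h_{i-1}}\mathbf 1_{\mathcal B_i}.$$
Since $r_{h_{i-1}}=r_H\rho^{-g_{i-1}}$, (9) yields
$$\epsilon_T=O\Big(r_H+r_H\sum_i\rho^{g_{i-1}}\Big)=O(r_H)=O(T^{-1/(d+2)}).$$

**Step 5: Running time.** The number of batches is
$$I+j^*+1\le(1+o(1))\frac{\ln\ln T}{\ln(1/\theta')}.$$
By the choice of $\theta'$ and the bound on $\bar\tau$, they last at most $(1-\eta/2+o(1))T+O(U)$ rounds. The constant in $O(U)$ does not depend on $c_0$. So for small enough $c_0$ and all large $T$, the algorithm finishes within $T$ rounds. ∎
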